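# Deterministic Switched-Gain MRAC of Matched Linear Plants with $d$ Inputs Takes Exactly $d+1$ Switches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Memory-based model reference adaptive control (MRAC) replaces persistence of excitation by a rank condition on recorded data. If that condition is not assumed, the memory may fill in instalments, and the controller has to be revised as they arrive. This paper determines how many revisions are needed. The setting is a controllable continuous-time linear plant with $n$ measured states and $d$ inputs, matched to a reference model whose input matrix has full column rank. The plant matrices and the state derivative are unknown. Along any noise-free trajectory, the span of the recorded data is shown to take at most $d+1$ values at positive times, regardless of $n$. This yields a controller with piecewise-constant gains that tracks every bounded reference with at most $d+1$ switches and no excitation assumption. No deterministic controller with piecewise-constant gains can guarantee tracking with $d$ switches. With randomization, and references independent of the random draw, the exact number is two. On a finite horizon, and given bounds on the problem data, the count $d+1$ also holds under bounded disturbances with a switching threshold proportional to a power of the disturbance level.

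## I. Introduction

A model reference adaptive controller tunes its gains so that an unknown plant behaves like a prescribed stable model. With classical update laws, convergence of the gains rests on persistence of excitation [1]. Concurrent learning [2] uses a weaker hypothesis: a stack of recorded data must have full rank.

Basu Roy, Bhasin and Kar [3] extended this idea to plants whose matrices and state derivative are all unknown, using the finite-time identifier of [4]; see also [5]. Their architecture keeps two stacks. Its adaptive law switches at most twice, at the instants when the stacks reach full rank [3, Remark 1]. That these instants exist is an assumption. Without it, the data may stay in a proper subspace for a long time, move to a larger one, and stay there in turn. The controller cannot wait for full rank, which may never come. How many times can the memory grow in this way, and how many times must the controller switch?

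The available bounds count dimensions. The event-triggered batch least-squares scheme of Karafyllis, Kontorinaki and Krstic [6] needs no excitation. Its estimate changes at most as many times as there are unknown parameters. For a linear plant with $n$ states and $d$ inputs, the same argument applied to the span of the data gives $n+d$. This is also the number of input segments or steps in the online experiment designs of [7], [8], and the bound on the learning time of the discrete-time MRAC scheme of [9]. Switching among feedback gains to obtain identifiability is classical [10], and generic or random gains are used for this purpose in [11], [12]. These works do not determine the number of switches needed to follow an arbitrary reference.

This paper shows that the answer depends on the number of inputs alone. For controllable matched plants with measured state, and a reference input matrix of full column rank, the contributions are as follows.

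1. The span of the noise-free data takes at most $d+1$ values at positive times (Theorem 1).
2. A controller with at most $d+1$ switches makes the noise-free tracking error obey the reference dynamics exactly, except on at most $d+1$ windows of a chosen length (Theorem 2).
3. No deterministic controller with piecewise-constant gains succeeds on all matched plants with $d$ switches, even if it uses its gains to probe (Theorem 3).
4. With randomization and references fixed in advance, two switches are necessary and sufficient (Theorem 4).
5. On a finite horizon with known bounds on the data, the count $d+1$ survives bounded disturbances (Theorem 5).

## II. MRAC with Switched Gains

Consider the plant and the reference model

$$\dot x=Ax+Bu,\tag{1}$$

$$\dot x_m=A_mx_m+B_mr,\tag{2}$$

where $x,x_m\in\mathbb R^n$, $u,r\in\mathbb R^d$ and $t\ge0$. The matrix $A_m$ is Hurwitz, and $r$ is bounded and piecewise continuous. The state $x$ is measured, while $A$, $B$ and $\dot x$ are unknown. The tracking error is $e=x-x_m$, and the control law is

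$$u=K_x^Tx+K_r^Tr=K\,\mathrm{col}(x,r),\qquad K=[K_x^T\ \ K_r^T].\tag{3}$$

**Assumption 1.** The pair $(A_m,B_m)$ is controllable, $B_m$ has full column rank, and there is a gain $K^*$ such that $A+BK_x^{*T}=A_m$ and $BK_r^{*T}=B_m$.

This is the setting of [3], with the rank of $B_m$ added. It implies that $(A,B)$ is controllable, $B$ has full column rank, and $K_r^*$ is invertible. A gain with invertible $K_r$ is called *admissible*. Each admissible $K^*$ defines exactly one matched plant.

With the unmeasured signal $v=K_r^{*-T}(u-K_x^{*T}x)$, the plant reads

$$\dot x=A_mx+B_mv,\qquad u=K^*\mathrm{col}(x,v),\tag{4}$$

and the error satisfies

$$\dot e-A_me=B_m(v-r)=B(K-K^*)\,\mathrm{col}(x,r).\tag{5}$$

**Definition 1.** A *deterministic switched-gain controller* is a law (3) in which $K(t)$ is determined by $x$, $x_m$ and $r$ on $[0,t]$. The gain is right-continuous and piecewise constant, with finitely many switches on bounded intervals. A *randomized* controller may also depend measurably on a random seed. The plant, the initial states and $r$ do not depend on the seed.

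**Definition 2.** A controller *solves the MRAC problem with $k$ switches* if, for every matched plant, all initial states and every reference, its gain switches at most $k$ times and $e(t)\to0$. A randomized controller must achieve this with probability one on each instance.

Unlike in [3], the gain is frozen between switches, so the count covers all adaptation. Memory and computation are unrestricted, and the gains need not be admissible. For example, the controller may set $K_r=0$ and experiment with $K_x$.

## III. Memory-Based MRAC Without Rank Conditions

### A. Growth of the Memory

Fix $k_m>0$ and introduce the filters

$$\dot x_f=-k_mx_f+x,\qquad \dot u_f=-k_mu_f+u,\tag{6}$$

with zero initial conditions. Define

$$\omega=\mathrm{col}(x_f,u_f),\qquad \mathcal V(t)=\mathrm{span}\{\omega(\tau):0\le\tau\le t\}.$$

The filtered regressor of [3] is $[I_n\otimes x_f^T\ \ I_n\otimes u_f^T]$. Hence the identifier's stack in [3] can be filled to full rank by time $t$ exactly when $\mathcal V(t)=\mathbb R^{n+d}$.

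Filtering (1) gives

$$\dot x_f=Ax_f+Bu_f+\mathrm e^{-k_mt}x(0).\tag{7}$$

Write $D=d/dt$ and $N=n+d+1$. The first lemma is a standard elimination argument.

**Lemma 1.** Consider any system (1) with a locally integrable input. Let $y_1,\dots,y_{d+1}$ be scalar signals of the form $c^T\omega$. There are polynomials $p_1,\dots,p_{d+1}$ of degree at most $N$, not all zero, such that

$$\sum_{j=1}^{d+1}p_j(D)y_j=0\tag{8}$$

in the sense of distributions for $t>0$.

*Proof.* By (6) and (7), $\xi=\mathrm{col}(\omega,\mathrm e^{-k_mt})\in\mathbb R^N$ satisfies a linear time-invariant equation driven by $u$. Therefore each $D^ly_j$ with $0\le l\le N$ is a linear combination of the entries of $\xi,u,Du,\dots,D^{N-1}u$. There are $(d+1)N$ such entries and $(d+1)(N+1)$ pairs $(j,l)$. The distributions $D^ly_j$ are thus linearly dependent. ∎

**Theorem 1.** Consider any system (1), any initial state and any locally integrable input.

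(a) The subspace $\mathcal V(t)$ takes at most $d+1$ distinct values for $t>0$. If $x(0)=0$, this holds for $t\ge0$, including the value $\mathcal V(0)=\{0\}$.

(b) If $(A,B)$ is controllable and the bound in (a) is attained, the last value is $\mathbb R^{n+d}$.

*Proof.* Suppose that $0<t_1<\dots<t_{d+2}$ and $\mathcal V(t_1)\subsetneq\dots\subsetneq\mathcal V(t_{d+2})$. For $1\le j\le d+1$, choose $c_j$ orthogonal to $\mathcal V(t_j)$ but not to $\mathcal V(t_{j+1})$. Then $y_j=c_j^T\omega$ vanishes on $[0,t_j]$ but not identically on $[0,t_{j+1}]$.

Take the relation (8), and let $i$ be the least index with $p_i\ne0$. On $(0,t_{i+1})$, every $y_j$ with $j>i$ vanishes, so $p_i(D)y_i=0$ there. Hence $y_i$ is analytic on that interval. It vanishes on $(0,t_i)$ and therefore on $[0,t_{i+1}]$, a contradiction.

If $x(0)=0$, precede the trajectory by a unit interval of zero input. This turns $t=0$ into a positive time and completes (a).

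For (b), the system (6), (7) for $\omega$ is controllable from $u$, by the Popov–Belevitch–Hautus test. If the last value were a proper subspace, the input could be changed afterwards to steer $\omega$ out of it. The new trajectory would contradict (a). ∎

**Remark 1.** For a controllable single-input plant, the rank has one value immediately after the start. It either keeps that value forever or jumps directly to $n+1$.

**Remark 2.** The estimate of [6] changes only when the set of parameters consistent with the past shrinks. For a linear time-invariant plant, that set is determined by $\mathcal V(t)$. On such plants, Theorem 1 therefore bounds the number of changes by $d+1$, with no modification of the algorithm.

### B. Tracking Error and Controller Parameter Convergence

Let $B_m^+=(B_m^TB_m)^{-1}B_m^T$ and define the measurable signals

$$v_f=B_m^+\big(x-\mathrm e^{-k_mt}x(0)-(A_m+k_mI)x_f\big),\qquad \mu=\mathrm{col}(x_f,v_f).\tag{9}$$

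By (4), $v_f$ is the response of the filter (6) to $v$. Hence

$$u_f=K^*\mu.\tag{10}$$

In particular, $\mu$ and $\omega$ are related by a constant invertible matrix.

For an admissible gain, put $\kappa(K)=\max(\|K\|,\|K_r^{-1}\|)$. Choose a window length $h>0$, tolerances $\eta,\rho\ge0$, and an admissible $K_0$. Set $t_0=0$. The controller applies $K_j$ on $[t_j,t_{j+1})$, where

$$\epsilon_j=u_f-K_j\mu,\qquad s_{j+1}=\inf\{t\ge t_j:\|\epsilon_j(t)\|>\eta\},\qquad t_{j+1}=s_{j+1}+h,\tag{11}$$

$$K_{j+1}\in\arg\min\Big\{\kappa(K):\int_0^{t_{j+1}}\|u_f-K\mu\|^2\,dt\le\rho^2\Big\}.\tag{12}$$

Here $\inf\emptyset=\infty$, and ties are broken by a fixed rule. In the noise-free case $K^*$ is feasible. The sublevel sets of $\kappa$ are compact, so the minimum exists and $\kappa(K_{j+1})\le\kappa(K^*)$.

Updating at events to a model consistent with the entire past is the idea of [6]. The memory required is the Gram matrix of $\mathrm{col}(\mu,u_f)$. For $\rho=0$, a stack of at most $n+d$ samples spanning $\mathcal V(t)$ carries the same information.

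**Theorem 2.** Under Assumption 1, the controller (11), (12) with $\eta=\rho=0$ has the following properties.

(a) It switches at most $d+1$ times, and at most $d$ times if $x(0)=0$.

(b) Outside the windows $[s_j,t_j]$, the error satisfies $\dot e=A_me$. The signals $x$ and $u$ are bounded, and $e$ decays exponentially after the last window.

(c) Let $x^\circ$ be the solution of (2) starting from $x(0)$, and put

$$b=\sup_t\|\mathrm{col}(x^\circ,r)\|,\qquad \beta=2\|B\|\max(\kappa(K_0),\kappa(K^*))\sup_{t\ge0}\|\mathrm e^{A_mt}\|.$$

Then

$$\|e(t)-\mathrm e^{A_mt}e(0)\|\le b\,\big(\mathrm e^{\beta(d+1)h}-1\big),\qquad t\ge0.\tag{13}$$

(d) The final gain equals $K^*$ if $\mathcal V(t)=\mathbb R^{n+d}$ for some $t$. This occurs in particular whenever the bound in (a) is attained.

*Proof.* By (10), $\epsilon_j=(K^*-K_j)\mu$ is a linear function of $\omega$. It vanishes on $[0,t_j]$, by (12) for $j\ge1$ and by $\mu(0)=0$ for $j=0$. If $t_{j+1}<\infty$, it does not vanish identically on $[0,t_{j+1}]$. Thus $\mathcal V(t_j)\subsetneq\mathcal V(t_{j+1})$. Since $t_1>0$, Theorem 1 gives (a).

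On $[t_j,t_{j+1})$, almost everywhere,

$$\dot\epsilon_j+k_m\epsilon_j=u-K_j\,\mathrm{col}(x,v)=K_{r,j}^T(r-v).\tag{14}$$

On $[t_j,s_{j+1})$ the left side is zero, and $K_{r,j}$ is invertible. Hence $v=r$ there, and (5) gives $\dot e=A_me$. The closed loop is linear with bounded gains, and there are finitely many windows. This proves (b).

Put $\Delta=x-x^\circ=e-\mathrm e^{A_mt}e(0)$, and let $W$ be the union of the windows. By (5) and (b),

$$\|\Delta(t)\|\le\beta\int_{W\cap[0,t]}\big(b+\|\Delta(\tau)\|\big)\,d\tau .$$

The measure of $W$ is at most $(d+1)h$, so Gronwall's inequality gives (13).

For the final gain $K_J$, the residual $(K^*-K_J)\mu$ vanishes on $[0,\infty)$. If $\mu$ spans $\mathbb R^{n+d}$, then $K_J=K^*$. The last assertion follows from Theorem 1(b). ∎

**Remark 3.** The minimization in (12) serves only to fix the constant $\beta$. Any admissible feasible gain gives (a), (b) and (d). The position of the last window depends on $r$ and is not bounded in advance, but (13) holds wherever the windows fall.

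### C. Necessity of $d+1$ Switches

**Theorem 3.** Let the reference model satisfy Assumption 1, and fix any deterministic switched-gain controller. There are a matched plant, an initial state, and a reference that is zero or a single step, for which either the gain switches at least $d+1$ times or $e(t)\not\to0$.

The plant is revealed gradually, in response to the controller's choices. This is a resisting-oracle argument, as used for control lower bounds in [13]. Here each switch is made to reveal at most one chain of integrators.

*Proof.* By Brunovský's theorem [14], a change of state coordinates and an invertible feedback transformation of $v$ bring $\dot x=A_mx+B_mv$ to $d$ chains of integrators, of lengths $1\le\nu_1\le\dots\le\nu_d$. In these coordinates $\mathrm{col}(x,v)$ becomes

$$\zeta=\big(y_i^{(l)}\big)_{1\le i\le d,\ 0\le l\le\nu_i}\in\mathbb R^{n+d}.$$

The entries with $l<\nu_i$ form the state part of $\zeta$, and the others are the new inputs. By (4), a matched plant is the same as a relation $u=L\zeta$, where $L$ is linear and injective on $\{x=0\}$.

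Call a linear map $L:E\to\mathbb R^d$ on a subspace $E$ a *partial plant* if it is injective on $E\cap\{x=0\}$. Every partial plant extends to a matched plant. Indeed, its restriction to $E\cap\{x=0\}$ extends injectively to the $d$-dimensional space $\{x=0\}$. This defines $L$ on $E+\{x=0\}$, and any further extension will do. A trajectory that lies in $E$ and satisfies $u=L\zeta$ is a trajectory of every extension.

For $k\ge1$, let $E_k$ consist of the vectors whose chains $k+1,\dots,d$ vanish. Let $\zeta_0$ have $y_1=1$ and all other entries zero, let $x_0$ be its state part, and put $E_0=\mathbb R\zeta_0$. The construction is *at stage $k$* if the past trajectory lies in $E_k$ and is explained by a partial plant on $E_k$.

Take $x(0)=x_0$, $x_m(0)=0$ and initially $r=0$. Set $L\zeta_0=K_x^Tx_0$, using the initial gain. The state remains at $x_0$, and the stage is $0$.

At each of the first $d$ switches, a continuation is specified for the new gain $K$. It is followed until the next switch, or forever if there is none. Let $\tau$ be the time of the switch.

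**Case 1: the stage is 0.** Keep $r=0$. If $K_x^Tx_0=L\zeta_0$, the state remains at $x_0$.

Otherwise, put $\mathcal H=\{\zeta\in E_1:y_1^{(\nu_1)}=y_1\}$. Then $E_1=E_0\oplus\mathcal H$. Define $L\zeta=K_x^Tx$ on $\mathcal H$. If $\zeta_1\in\mathcal H$ has state part $x_0$, then $\zeta_1-\zeta_0$ spans $E_1\cap\{x=0\}$, and

$$L(\zeta_1-\zeta_0)=K_x^Tx_0-L\zeta_0\ne0 .$$

Thus $L$ is a partial plant on $E_1$. The closed loop follows $y_1^{(\nu_1)}=y_1$ from the initial data $(1,0,\dots,0)$, and the stage becomes $1$.

In either continuation, $y_1\ge1$ for all later times, while $x_m=0$.

**Case 2: the stage is $k$, with $1\le k\le d-1$.** The state $\bar x$ with $y_d=1$ and all other entries zero is an equilibrium of the chains. Hence $A_m\bar x+B_m\bar r=0$ for some $\bar r$. Set $r(t)=\bar r$ for $t>\tau$. By causality, this does not affect the gain chosen at $\tau$.

Construct the prospective derivatives at $\tau$ recursively. Start with $x^0=x(\tau)$. Given $x^i$, put

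$$u^0=K_x^Tx^0+K_r^T\bar r,\qquad u^i=K_x^Tx^i\quad(i\ge1).\tag{15}$$

Look for $\zeta^i\in E_k$ with state part $x^i$ and $L\zeta^i=u^i$. If it exists, it is unique. In that event, let $x^{i+1}$ be the state derivative that the chains assign to $\zeta^i$, and continue.

Suppose the recursion never stops. For any extension of $L$, the closed-loop trajectory is analytic and has the right derivatives $\zeta^i\in E_k$ at $\tau$. It therefore stays in $E_k$. The stage is unchanged, and $y_d=0$ while $x_m\to\bar x$.

Suppose instead that $\zeta^j$ is the first vector that does not exist. For each chain $a\le k$, the vectors $x^0,\dots,x^j$ prescribe the derivatives of $y_a$ at $\tau$ up to order $\nu_a+j-1$. Let $y_a$ be the corresponding Taylor polynomial. With $\nu=\nu_{k+1}$, set

$$y_{k+1}(t)=\frac{(t-\tau)^{\nu+j}}{(\nu+j)!},\qquad y_a=0\quad(a>k+1).\tag{16}$$

This defines a polynomial trajectory $\zeta(t)\in E_{k+1}$. Denote its derivatives at $\tau$ by $\zeta^i$ and their state parts by $x^i$, and define $u^i$ by (15). These agree with the vectors already constructed.

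Since $\nu_a\le\nu$ for $a\le k$, we have $\zeta^i=0$ for $i>j+\nu$. For $0\le l\le\nu$, chain $k+1$ of $\zeta^{j+l}$ has a single nonzero entry, at position $\nu-l$. Hence $\zeta^j,\dots,\zeta^{j+\nu}$ form a basis of $E_{k+1}$ modulo $E_k$. Extend $L$ by

$$L\zeta^i=u^i,\qquad j\le i\le j+\nu .$$

The polynomials $L\zeta(t)$ and $K_x^Tx(t)+K_r^T\bar r$ have the same derivatives at $\tau$, so they are equal. Thus $\zeta(t)$ satisfies the closed-loop equations.

It remains to check injectivity. A vector of $E_{k+1}\cap\{x=0\}$ has the form $c\zeta^j+\zeta'$ with $\zeta'\in E_k$. Suppose $L$ annihilates it. If $c\ne0$, then $-\zeta'/c\in E_k$ has state part $x^j$ and image $u^j$, although the recursion stopped at $j$. So $c=0$, and then $\zeta'=0$. The extension is therefore a partial plant. The stage becomes $k+1$, and the continuation is unbounded by (16).

Each switch raises the stage by at most one, so the two cases cover the first $d$ switches. Every continuation, including the initial one, has $e\not\to0$ if followed forever. Extend the last partial plant to a matched plant. The controller is deterministic and causal, so it reproduces the constructed run on this plant. Either a $(d+1)$th switch occurs or tracking fails. ∎

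Theorems 2 and 3 show that the deterministic number of switches is exactly $d+1$, for every reference model allowed by Assumption 1.

### D. Randomized Gains

The plant in Theorem 3 is tailored to the gains. Random gains prevent this, in the spirit of [10]–[12]. The next lemma, proved in the Appendix, handles the presence of an arbitrary reference.

**Lemma 2.** Let $(A,B)$ be controllable. Fix $x(0)$ and a bounded piecewise continuous $r$ on $[0,h]$, such that $x(0)\ne0$ or $r$ is not almost everywhere zero. For almost every constant gain $K$, the closed loop has the following properties:

(i) if $c^Tx+g^Tr=0$ almost everywhere on $[0,h]$ for constant vectors $c,g$, then $c=0$;

(ii) $x(h)\ne0$.

Draw $K_0$ and $K_1$ independently from distributions with densities. These may be concentrated arbitrarily close to a nominal gain. Let $s=\inf\{t:x(t)\ne0\}$. Apply $K_0$ until $t_1=s+h$, apply $K_1$ until $t_2=s+2h$, and then apply the gain $K_2$ given by (12) with $\rho=0$.

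**Theorem 4.** Under Assumption 1, this randomized controller solves the MRAC problem with two switches. Unless $x(0)=0$ and $r=0$ almost everywhere, $K_2=K^*$ with probability one. No randomized switched-gain controller solves the problem with one switch.

*Proof.* If $x(0)=0$ and $r=0$, then $x=0$ and $e\to0$ without a switch.

Otherwise, $s$ is finite and almost surely equals a number that does not depend on the gains. It is $0$ if $x(0)\ne0$. If $x(0)=0$, it is the end of the maximal initial interval on which $r=0$ almost everywhere, because $BK_{r,0}^T$ almost surely has full column rank.

Lemma 2 applies on $[s,t_1]$. By (ii), it applies again on $[t_1,t_2]$, conditionally on $K_0$. Let $\mathrm{col}(c,g)$ be orthogonal to $\mathcal V(t_2)$. By (6), $c^Tx+g^Tu=0$ almost everywhere on $[0,t_2]$. Property (i) gives

$$c+K_{x,0}\,g=c+K_{x,1}\,g=0 .$$

Since $d\le n$, the matrix $K_{x,0}-K_{x,1}$ almost surely has rank $d$. Thus $g=0$ and $c=0$. Hence $\mathcal V(t_2)=\mathbb R^{n+d}$ and $K_2=K^*$.

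Now suppose one switch suffices. Fix $x(0)\ne0$, $x_m(0)=0$ and $\bar r\ne0$. Consider the reference $r=0$ and the steps of height $\bar r$ at positive integer times. By Fubini's theorem, some seed gives a deterministic controller that succeeds on all these references for almost every $K^*$. Its initial gain $K_0$ is independent of the plant.

Parametrize the plants by $(H,K_r^*)$, where

$$H=K_r^{*-T}(K_{x,0}-K_x^*)^T .$$

This change of parameters preserves null sets. With $r=0$, the state obeys $\dot x=(A_m+B_mH)x$ until the switch. By pole placement, all eigenvalues of this matrix lie in the open right half-plane for a nonempty open set of $H$. Fix such an $H$ for which the controller succeeds for almost every $K_r^*$.

A switch must then occur under $r=0$. Its time $\tau$ and the new gain $K_1$ do not depend on $K_r^*$. Apply a step after $\tau$, and put $\bar x=-A_m^{-1}B_m\bar r\ne0$. By (5), $e\to0$ requires

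$$K_1\mathrm{col}(\bar x,\bar r)=K^*\mathrm{col}(\bar x,\bar r)=K_{x,0}^T\bar x+K_r^{*T}(\bar r-H\bar x).$$

Here $\bar r\ne H\bar x$, since $A_m+B_mH$ is invertible. The equation therefore holds only for a null set of $K_r^*$, a contradiction. ∎

### E. Bounded Disturbances

Theorem 1 uses exact vanishing and analyticity, so it is not evident that the count tolerates any error. Consider

$$\dot x=Ax+Bu+w,\qquad \|w(t)\|\le\delta,\tag{17}$$

with $w$ measurable. The following lemma replaces analytic continuation and is proved in the Appendix. For a polynomial $p$, $\|p\|$ denotes the sum of the absolute values of its coefficients.

**Lemma 3.** Let $0<2h\le b\le T$ and $0<\theta\le1$. Let $y$ be Lipschitz on $[0,b]$, with $|y|\le1$, $|\dot y|\le1$ and $\int_0^h|y|\le\theta$. Suppose that $p$ has degree at most $N$, that $\|p\|=1$, and that

$$\Big|\int_0^b y\,p(-D)\varphi\,dt\Big|\le\theta\,\|\varphi\|_{C^N}\qquad\text{for all }\varphi\in C_c^\infty(0,b).\tag{18}$$

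Then $|y(b-h)|\le C\theta^{h/(4T(N+2))}$, where $C$ depends only on $N$, $h$ and $T$.

**Theorem 5.** Let Assumption 1 hold, and fix $T\ge h$ and $\bar b\ge1$. Suppose that $\kappa(K^*)$, $\kappa(K_0)$, $\|x(0)\|$ and $\sup\|r\|$ are at most $\bar b$. There are constants $C_1,C_2$, depending only on $A_m,B_m,k_m,\bar b,h,T$, with the following property. For $0<\delta\le1$, apply (9), (11), (12) to (17) with

$$\rho=\frac{\bar b\|B_m^+\|\sqrt T}{k_m}\,\delta,\qquad \eta=C_1\delta^\alpha,\qquad \alpha=\frac{h}{4T(d+1)(n+d+3)} .$$

Then at most $d+1$ updates occur in $(0,T]$, and

$$\|e(t)-\mathrm e^{A_m(t-t_j)}e(t_j)\|\le C_2\delta^\alpha,\qquad t\in[t_j,s_{j+1})\cap[0,T].\tag{19}$$

*Proof.* Below, $C$ denotes constants with the stated dependence, independent of $\eta$.

The signal $v_f$ is now the filtered version of $v+B_m^+w$. Therefore

$$\|u_f-K^*\mu\|\le\bar b\|B_m^+\|\delta/k_m .$$

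Thus $K^*$ is feasible in (12) up to time $T$, and all gains used satisfy $\kappa(K_j)\le\bar b$. By Gronwall's inequality, $x$, $u$ and $v$ are bounded by $C$ on $[0,T]$.

Let $x^0$ solve $\dot x^0=A_mx^0+B_mv$ from $x(0)$, with the same signal $v$. Let $\mu^0$ be the filtered version of $\mathrm{col}(x^0,v)$. Then $\|\mu-\mu^0\|\le C\delta$, and $\mu^0$ and $\dot\mu^0$ are bounded by $C$.

Suppose that $t_{d+2}\le T$. For $1\le j\le d+1$, continuity gives a unit vector $a_j$ with $a_j^T\epsilon_j(s_{j+1})\ge\eta$. The signal $y_j=a_j^T(K^*-K_j)\mu^0$ differs from $a_j^T\epsilon_j$ by at most $C\delta$. By (11) and (12),

$$|y_j|,\ |\dot y_j|\le C,\qquad \int_0^{t_j}|y_j|\le C\delta,\qquad y_j(t_{j+1}-h)\ge\eta-C\delta .\tag{20}$$

Apply Lemma 1 to the system $(A_m,B_m)$ with input $v$, and normalize (8) so that $\max_j\|p_j\|=1$. Put $\theta=\delta^{1/(d+1)}$. Let $i$ be the least index with $\|p_i\|\ge\theta^{d+1-i}$; one exists by the normalization.

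For $j<i$, minimality gives $\|p_j\|\le\theta\|p_i\|$. For $j>i$, the bound $\|p_i\|\ge\theta^d$ and (20) give

$$\|p_j\|\int_0^{t_{i+1}}|y_j|\le C\delta\le C\theta\|p_i\| .$$

Test (8) on $(0,t_{i+1})$ and divide by $\|p_i\|$. This shows that $y_i/C$ satisfies (18) with $p=p_i/\|p_i\|$ and $b=t_{i+1}$. The other hypotheses of Lemma 3 follow from (20), $t_i\ge h$ and $t_{i+1}\ge2h$. Hence $\eta\le C\delta^\alpha$, which is false if $C_1$ is large enough.

Finally, with the disturbance included, (5) and (14) give

$$\dot e=A_me-B_mK_{r,j}^{-T}(\dot\epsilon_j+k_m\epsilon_j)+(I-B_mB_m^+)w .$$

On $[t_j,s_{j+1})$ we have $\|\epsilon_j\|\le\eta$. Apply variation of constants and integrate the term in $\dot\epsilon_j$ by parts. The left side of (19) is then at most $C(\eta+\delta)$, which proves (19). ∎

**Remark 4.** The exponent $\alpha$ is small and decreases with the horizon. It is not claimed to be optimal, and no infinite-horizon count is claimed under disturbances.

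## IV. Illustrative Example

The example of [3] can be followed by hand. It has

$$A=\begin{bmatrix}0&1\\5&2\end{bmatrix},\quad B=\begin{bmatrix}0\\2\end{bmatrix},\quad A_m=\begin{bmatrix}0&1\\-8&-10\end{bmatrix},\quad B_m=\begin{bmatrix}0\\1\end{bmatrix},$$

and $r=20\,\mathrm e^{-t/2}$. Thus $K^*=[-6.5\ \ {-6}\ \ 0.5]$ and $v=13x_1+12x_2+2u$. Use the controller of Theorem 2 with $K_0=[0\ \ 0\ \ 1]$.

If $x(0)=0$, then $v(0)=2r(0)$, so (14) gives $s_1=0$. The only switch occurs at $t=h$, and it delivers $K^*$.

If $x(0)=\mathrm{col}(-32/3,\,16/3)$, then on $[0,h)$

$$\mathrm{col}(x,v)=\tfrac83\,\mathrm{col}(-4,2,-13)\,\mathrm e^{-t/2},\qquad u=20\,\mathrm e^{-t/2}.$$

Again $s_1=0$, but the memory has rank one. The gain $[0\ \ 0\ \ {-15/26}]$ is feasible and has smaller $\kappa$ than $K^*$, so $K_1\ne K^*$.

At $t=h$ the input jumps by $K_{r,1}(r-v)(h^-)\ne0$, while the state is continuous and nonzero. The data therefore leave their line. By Remark 1, the rank jumps from one to three. Hence $s_2=h$, and the second switch delivers $K^*$ at $t=2h$. Both bounds of Theorem 2(a) are attained.

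## V. Conclusion

Along a noise-free trajectory of a continuous-time linear plant, the number of instalments in which the memory fills is limited by the number of inputs. For matched plants with measured state under Assumption 1, MRAC without a rank condition takes exactly $d+1$ deterministic gain switches. It takes exactly two if the gains may be random and the reference is fixed in advance. With suitable tolerances, the deterministic upper bound persists under bounded disturbances on a finite horizon.

## Appendix

### Proof of Lemma 2

Property (i) is the nonvanishing of the Gram determinant, in $L^2(0,h)$, of the entries of $x$ together with a basis for the span of the entries of $r$. This determinant and $\|x(h)\|^2$ are real-analytic in $K$. It therefore suffices to find one gain with both properties.

**Case 1: $r=0$.** The argument follows Hautus's proof of Heymann's lemma [15]. Starting from $\xi_1=x(0)$, choose $\xi_{i+1}=A\xi_i+Bu_i$ independent of its predecessors for as long as possible. When the process stops, the span contains the image of $B$ and is $A$-invariant, so it is $\mathbb R^n$. Choose $K_x$ with $K_x^T\xi_i=u_i$ for $i<n$. The derivatives of $x$ at $0$ then span $\mathbb R^n$, which gives (i). Property (ii) is immediate.

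**Case 2: $r\ne0$.** Let $\mathcal M$ be the real span of the entries of $r$ and all their distributional derivatives on $(0,h)$. For real $\lambda$, put

$$r_\lambda(t)=\int_0^t\mathrm e^{\lambda(t-\tau)}r(\tau)\,d\tau .$$

Call $\lambda$ exceptional if every entry of $r_\lambda$ lies in $\mathcal M$.

There are only finitely many exceptional values. Indeed, if one exists, then $r_\lambda=Q(D)r$ for a polynomial matrix $Q$. Thus $P(D)r=0$, where $P(z)=I-(z-\lambda)Q(z)$. Since $\det P(\lambda)=1$, each entry of $r$ satisfies the nontrivial equation $(\det P)(D)r=0$. So $r$ is an exponential polynomial and $\mathcal M$ is finite-dimensional. After analytic continuation to $[0,\infty)$, the functions $r_\lambda$ have Laplace transforms $\hat r(z)/(z-\lambda)$. They are linearly independent for distinct $\lambda$, so only finitely many lie in $\mathcal M^d$.

Also, $\lambda\mapsto r_\lambda(h)$ is analytic and not identically zero, by uniqueness of the Laplace transform. Choose distinct nonexceptional $\lambda_1,\dots,\lambda_n$ with $r_{\lambda_1}(h)\ne0$. Assign them as the eigenvalues of $A+BK_x^T$.

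The left eigenvectors $\ell_i$ satisfy $\ell_i^TB\ne0$ by controllability. The modal coordinates are

$$q_i=\ell_i^Tx=\ell_i^Tx(0)\,\mathrm e^{\lambda_it}+\ell_i^TBK_r^Tr_{\lambda_i}.$$

The class of $q_i$ modulo $\mathcal M$ is a nonconstant affine function of $K_r$, and so is $q_1(h)$. Choose $K_r$ outside their finitely many proper affine zero sets. Then (ii) holds.

The operator $D$ acts on distributions modulo $\mathcal M$, and $(D-\lambda_i)q_i\in\mathcal M$. The classes of the $q_i$ are thus eigenvectors for distinct eigenvalues, and are linearly independent. Hence $c^Tx\in\mathcal M$ forces $c=0$, which gives (i). ∎

### Proof of Lemma 3

The proof uses a cutoff and an exponential weight, as in Carleman's method for unique continuation. The estimates must be uniform in $p$, whose roots may be arbitrarily large.

Write $p(z)=a\prod_i(z-\lambda_i)$, so that $1=\|p\|\le|a|\prod_i(1+|\lambda_i|)$. Put $\tau_0=T^{-1}\log(1/\theta)$. One of the numbers $\tau\in\{\tau_0,\tau_0+1,\dots,\tau_0+N\}$ is at distance at least $1/2$ from every $\mathrm{Re}\,\lambda_i$. On the line $\mathrm{Re}\,z=\tau$,

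$$1+|\lambda_i|\le1+|z|+|z-\lambda_i|\le(3+2|z|)\,|z-\lambda_i| .$$

Therefore

$$|p(z)|\ge(3+2|z|)^{-N}.\tag{21}$$

Let $0<\sigma\le h/8$, and let $g$ be the convolution of $y$ with a standard mollifier of radius $\sigma$. On $[h/4,b-h/4]$, the hypotheses give

$$|g-y|\le\sigma,\qquad |D^lg|\le C_l\sigma^{-l},\qquad |D^lp(D)g|\le C_l\theta\sigma^{-N-l-1}.$$

The last bound is (18) applied to a derivative of the mollifier. On $[h/4,h/2]$, the bound on $\int_0^h|y|$ also gives $|D^lg|\le C_l\theta\sigma^{-l-1}$.

Choose a smooth cutoff $\chi$ supported in $[h/4,b-h/4]$ and equal to one on $[h/2,b-h/2]$, with derivative bounds independent of $b$. Put $f=p(D)(\chi g)$. By the Leibniz rule,

$$|f|+|D^{N+2}f|\le\begin{cases}C\theta\,\sigma^{-2N-3},&t\le b-h/2,\\ C\sigma^{-2N-3},&t>b-h/2.\end{cases}$$

Since $f$ is smooth and compactly supported in $(0,b)$, its Laplace transform satisfies, on $\mathrm{Re}\,z=\tau$,

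$$(1+|z|)^{N+2}|\hat f(z)|\le C\sigma^{-2N-3}\big(\theta+\mathrm e^{-\tau(b-h/2)}\big).$$

The transform of $\chi g$ is $\hat f/p$. Inverting it along this line and using (21) gives

$$|g(b-h)|\le C\sigma^{-2N-3}\big(\theta\,\mathrm e^{\tau(b-h)}+\mathrm e^{-\tau h/2}\big)\le C\sigma^{-2N-3}\theta^{h/(2T)} .$$

Thus $|y(b-h)|\le\sigma+C\sigma^{-2N-3}\theta^{h/(2T)}$. The choice $\sigma=(h/8)\,\theta^{h/(4T(N+2))}$ completes the proof. ∎
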